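# The Spectral Complexity of Seeking Optimal Sparse Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms for sparse Decision Trees (DTs) often solve instances that their guarantees place far out of reach. With $q$ features, $C$ categories per feature and a penalty $\lambda$ per split, the guarantee for the AO* algorithm Branches is $(qC)^{O(1/\lambda)}$ branch evaluations. We prove that on every dataset it performs at most
$$C\,q^{O(\log(1/\lambda))}\,\big(1+\sqrt{\Lambda\lambda}\big)^{O(1/\lambda)}$$
evaluations, where $\Lambda\le q$ is a spectral parameter of the features alone. For balanced and weakly correlated features, the exponent of $q$ thus falls from linear to logarithmic in $1/\lambda$, whatever the labels. We show that no exact algorithm does better, up to the constants in the two exponents. Separately, we remove the exponential dependence on the number of categories from the original bound, with no loss on any dataset.

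## 1. Introduction

A DT can be audited by a person only if it is small. This motivates the *sparsity problem*, which asks for a DT maximising accuracy minus a penalty $\lambda$ per split. The problem is NP-hard, and the practical exact methods combine Dynamic Programming with Branch & Bound.

Chaouki, Read and Bifet (2025) cast the problem as an AND/OR graph search and solved it with an AO* algorithm, Branches. For $K$ classes, their complexity theorem bounds its number $\Gamma$ of branch evaluations by
$$\Gamma\le\sum_{h=0}^{\kappa}(q-h)\,C^{h+1}\binom qh,\qquad \kappa=\min\Big\{\Big\lfloor\frac{K-1}{K\lambda}\Big\rfloor-1,\;q\Big\}.\tag{1}$$
Their statement prints $1/(K\lambda)$ in $\kappa$. We quote the form that their proof gives, which is the same for $K=2$ (see Section 5). With two classes and $\lambda=0.01$, the bound has degree 50 in $q$.

We improve (1) in two steps. First, we replace the factor $C^h$ by its minimum with a number smaller than $1/\lambda$ (Theorem 4.2). Then, in our main result, we lower the exponent of $q$ to $O(\log(1/\lambda))$ and express the remaining cost through a spectral parameter of the features (Theorem 4.3). If the features are binary, balanced and pairwise uncorrelated, the degree at $\lambda=0.01$ becomes 6. This holds for arbitrary labels and arbitrary dependencies among three or more features.

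We also prove lower bounds for all exact algorithms. For binary features and two classes, they determine the logarithm of the worst-case complexity up to a constant factor, jointly in $q$, $\lambda$ and the spectral parameter (Corollary 5.2).

## 2. Related Work

**Search algorithms:** DL8 (Nijssen and Fromont, 2007), GOSDT (Lin et al., 2020) and Branches all store subproblems reached by conjunctions of splits. Hu et al. (2019) bound the number of trees evaluated by OSDT, and Chaouki et al. show numerically that (1) is much smaller. SPLIT (Babbar et al., 2025) obtains a smaller exponent by giving up optimality. Van der Linden et al. (2026) compare search strategies empirically, and Upadhya and Cohen (2026) extend AO* to richer splits. To our knowledge, (1) has remained the best guarantee of its kind.

**Lower bounds:** Ordyniak and Szeider (2021) and Gahlawat and Zehavi (2024) study the parameterised complexity of finding small DTs. Our lower bounds on time adapt the encoding of covering problems by DTs from the former, and the variable grouping of Pătraşcu and Williams (2010). Our unconditional bounds use the kernel argument of information-based complexity (Traub et al., 1988).

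**Counting techniques:** Hu et al. (2019) show that nodes of small support need not be split. Proposition 4.1 applies this reasoning at every ancestor. Our main proof uses the fingerprint, or container, method of Kleitman and Winston (1982), which Alon and Rödl (2005) combined with eigenvalue bounds. The new ingredient is a trade-off between the size of a container and the number of its clauses that AO* can afford. That frequent patterns are short in random databases is known (Lhote et al., 2005), and underlies Proposition 4.4.

## 3. Problem Formulation

The dataset has $n$ examples $(X_m,Y_m)$, with $q\ge2$ features of $C\ge2$ categories each and $K\ge2$ classes. We write $\mathbb P$ for its empirical distribution, and we fix $0<\lambda<1$.

### 3.1. Branches and DTs

A *clause* is a condition $X^{(i)}=c$. A *branch* $l$ is a conjunction of $\mathcal S(l)$ clauses on distinct features, and the root $\Omega$ is the empty conjunction. The mass, accuracy and error of $l$ are
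$$p(l)=\mathbb P[l(X)=1],\qquad \mathcal H(l)=\max_y\mathbb P[l(X)=1,\,Y=y],\qquad \mathcal E(l)=p(l)-\mathcal H(l).$$
Splitting $l$ on an unused feature $i$ gives a set $\mathrm{Ch}(l,i)$ of $C$ children. A DT $T$ is the set of leaves obtained from $\Omega$ by $\mathcal S(T)$ successive splits. An optimal DT $T^*$ maximises
$$\mathcal H_\lambda(T)=\sum_{l\in T}\mathcal H(l)-\lambda\mathcal S(T).$$
Throughout, we let
$$k=\lceil\mathcal E(\Omega)/\lambda\rceil-1<\frac{K-1}{K\lambda}.$$
We assume $k\ge1$, since otherwise the root alone is optimal.

### 3.2. The Search

Branches grows a search graph from $\Omega$ and keeps an upper estimate $V(l)$ of the best objective achievable below each branch $l$. An unexpanded branch has $V(l)=\mathcal H(l)$ if $\mathcal S(l)=q$. Otherwise it carries the Purification Bound
$$V(l)=\max\{\mathcal H(l),\;p(l)-\lambda\}.\tag{2}$$
An expanded branch has
$$V(l)=\max\Big\{\mathcal H(l),\;\max_i\Big(-\lambda+\sum_{l'\in\mathrm{Ch}(l,i)}V(l')\Big)\Big\}.\tag{3}$$
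A branch is SOLVED if $V(l)=\mathcal H(l)$, or if all the children of its selected maximising split are SOLVED. The following steps are repeated until $\Omega$ is SOLVED.

- **Selection:** Descend from $\Omega$ through maximising splits and UNSOLVED children to an unexpanded branch.
- **Expansion:** Evaluate those children of this branch that have not been evaluated before.
- **Backpropagation:** Update the estimates and the SOLVED labels.

Chaouki et al. prove that $V(\Omega)\ge\mathcal H_\lambda(T^*)$ at all times and that the output is optimal. As in (1), $\Gamma$ counts the evaluations made during Expansion. Our results hold for any choice among maximising splits and UNSOLVED children.

**Remark:** The proof of (1) takes (3) to hold when Selection is performed, and so do we. The published implementation updates only the last selected path, so it may hold outdated estimates. To cover it, recompute (3) upwards along the selected path before Expansion, and repeat Selection if anything changes. This evaluates no branch, and our proofs need (3) as an equality only along that path.

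### 3.3. The Spectral Parameter

Let $B\in\{0,1\}^{n\times qC}$ record which examples satisfy which clauses, and let $\|\cdot\|$ be the operator norm. For $0\le\rho<1$, define
$$\Lambda_\rho=\frac1n\min\big\{\|B-P\|^2:\ \text{every entry of the real matrix }P\text{ is at most }\rho\big\}.$$
This number is positive and does not depend on the labels. Taking $P=0$ shows that $\Lambda_\rho\le q$ on every dataset.

Suppose that no category has frequency above $\rho$, and take every row of $P$ to be the vector of frequencies. Then $\Lambda_\rho$ is at most the largest eigenvalue of the covariance matrix of the one-hot encoding. In particular, $\Lambda_\rho\le1$ if the features are pairwise independent under $\mathbb P$.

## 4. The Complexity of Branches

All proofs are in the Appendix.

### 4.1. The Ancestor Bound

The proof of (1) charges the splits of a selection path to the root. In fact, every branch on the path must be able to pay for all the splits below it.

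**Proposition 4.1 (Ancestor Bound).** *Let $\Omega=l_0,\dots,l_h$ be a selection path that ends with the expansion of $l_h$. Then $(h+1)\lambda\le1-\mathcal H_\lambda(T^*)$, and*
$$(h-j+1)\lambda<\mathcal E(l_j)\qquad\text{for all }0\le j\le h.$$

In particular, an expanded branch has error above $\lambda$. The $C^h$ branches on a given set of $h$ features share the error of the root, so few of them qualify.

**Theorem 4.2 (Worst-case complexity).** *Let $\kappa'=\min\{k-1,\ \lfloor(1-\mathcal H_\lambda(T^*))/\lambda\rfloor-1,\ q\}$. Then*
$$\Gamma\le\sum_{h=0}^{\kappa'}(q-h)\,C\,\min\{C^h,k\}\binom qh.$$

Term by term, this is at most (1), and at most the problem-dependent version of (1) given by Chaouki et al. When $\lambda$ is small enough that $\kappa=q$, (1) equals $qC(C+1)^{q-1}$, whereas our bound is at most $kqC\,2^{q-1}$.

### 4.2. A Logarithmic Exponent

The clauses of a path are of two kinds. Those that remove a constant fraction of the data can be chosen freely, but there are only $O(\log(1/\lambda))$ of them. The others are nearly constant on the current set of examples. If this set has mass $p$, the spectral parameter allows only $O(\Lambda_\rho/p)$ such clauses, and the Ancestor Bound allows only $p/\lambda$ of them to be used. The two limits meet at $\sqrt{\Lambda_\rho/\lambda}$.

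**Theorem 4.3 (Spectral complexity).** *For any dataset and any $0\le\rho<\theta<1$, let*
$$a=\frac{\Lambda_\rho}{(\theta-\rho)^2},\qquad d=\Big\lfloor\log_{1/\theta}\frac{K-1}{K\lambda}\Big\rfloor,\qquad \tau=\min\Big\{\sqrt{\frac a\lambda},\ \frac1\lambda\Big\}.$$
*Then*
$$\Gamma\le2kC\;q^{d+1}\;\max\{1,a\lambda\}^{k}\;\exp\Big(\frac{5\tau}{1-\theta}\Big).\tag{4}$$
*In particular, for $\lambda\le1/2$ and with constants depending only on $\rho$,*
$$\Gamma\le C\,q^{O(\log(1/\lambda))}\big(1+\sqrt{\Lambda_\rho\lambda}\big)^{O(1/\lambda)}.\tag{5}$$

When $\Lambda_\rho$ is bounded, (5) reads $C\,q^{O(\log(1/\lambda))}2^{O(\sqrt{1/\lambda})}$. For $K=C=2$, fixed $\lambda$ and bounded $\Lambda_{1/2}$, taking $\theta$ just above $1/2$ in (4) gives
$$\Gamma=O\big(q^{\lfloor\log_2(1/\lambda)\rfloor}\big).\tag{6}$$

If the features carry independent noise, the last factor of (5) is not needed.

**Proposition 4.4 (Noisy features).** *Suppose that the entries $X_m^{(i)}$ are independent, and that none takes any one value with probability above $\rho<1$. The labels may depend arbitrarily on the features. Let $j=\lceil\log_{1/\rho}(1/\lambda)\rceil$ and assume $n\lambda\ge\ln(qC)$. With probability at least $1-(qC)^{-j}$, we have $\Gamma\le2kC\,q^{3j+1}$.*

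This applies with $\rho=1-\sigma/2$ to any dataset whose feature entries are each resampled uniformly with probability $\sigma$.

## 5. Optimality of the Bounds

In this section $C=2$. An *exact algorithm* is given $\lambda$ and the multiset of feature vectors. It learns about the labels by adaptively evaluating branches, and each evaluation returns the class counts in that branch. On every dataset, it must output an optimal DT with its leaf predictions. Branches is such an algorithm.

**Theorem 5.1 (Lower bounds).** *In each case below, there is a dataset on which every exact algorithm makes at least $N-1$ evaluations. In (b) and (c), $r$ and $s$ are positive integers with $rs\le q$, and $\lambda$ is rational.*

*(a) $K=2$, the value $k\ge1$ is prescribed, $\lambda$ is chosen suitably, and $N=\max_{j\le k}\binom qj$.*

*(b) $\lambda<1/\big(s+\lceil s/(K-1)\rceil\big)$ and $N=(r+1)^s$. If $K=2$, the dataset has $\Lambda_{1/2}\le\frac12+rs^2\lambda$.*

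*(c) $K=2$, $r$ is a power of two, $\lambda<2^{-s-1}$ and $N=r^{s-1}$. The dataset has $\Lambda_{1/2}\le\frac12$.*

The bound of Theorem 4.2 is at most $2k^3\max_{j\le k}\binom qj$. By (a), as a function of $q$ and $k$, it is optimal among all exact algorithms within a factor $4k^3$. By (c), the exponent in (6) is optimal within an additive 3.

Part (b) explains our reading of (1). For $K=3$ and $\lambda=0.1$, the printed statement gives $O(q^3)$, while (b) with $s=6$ gives $\Omega(q^6)$.

Together, (b) and (c) show that both factors in (5) have the right form.

**Corollary 5.2 (Tight complexity).** *Let $K=C=2$, let $\lambda\le1/32$ be rational, and let $q\ge1/\lambda$ and $1\le\Lambda\le q$. Over the datasets with $\Lambda_{1/2}\le\Lambda$, the worst-case numbers of evaluations of Branches and of the best exact algorithm are both*
$$q^{\Theta(\log(1/\lambda))}\big(1+\sqrt{\Lambda\lambda}\big)^{\Theta(1/\lambda)},$$
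*with absolute constants.*

The datasets of Theorem 5.1 are very large. Under the Exponential Time Hypothesis (ETH) and its strong form (SETH), similar limits hold for small datasets and for algorithms that read the data directly.

**Proposition 5.3 (Running time).** *Let $K=C=2$.*

*(a) Fix a rational $\lambda<1/4$ and $\delta>0$, and let $s=\lceil1/(2\lambda)\rceil-1$. Under SETH, the sparsity problem cannot be solved in time $q^{s-\delta}n^{O(1)}$.*

*(b) Under ETH, the instances with $\Lambda_{1/2}\le1$ cannot be solved in time $q^{O(\log(1/\lambda))}\,2^{o(\sqrt{1/\lambda})}\,n^{O(1)}$.*

## 6. Numerical Comparison

The tables evaluate formulas; we ran no experiments.

**Table 1.** Bounds on $\Gamma$ for $q=20$ and two equally frequent classes, with the problem-independent depth limits.

| $\lambda$ | (1), $C=2$ | Thm 4.2, $C=2$ | (1), $C=10$ | Thm 4.2, $C=10$ |
|---|---|---|---|---|
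| 0.1 | $2.8\cdot10^6$ | $1.8\cdot10^5$ | $7.9\cdot10^9$ | $9.3\cdot10^5$ |
| 0.05 | $3.0\cdot10^9$ | $6.1\cdot10^7$ | $2.0\cdot10^{16}$ | $3.1\cdot10^8$ |
| 0.01 | $4.6\cdot10^{10}$ | $1.0\cdot10^9$ | $1.2\cdot10^{22}$ | $5.1\cdot10^9$ |

**Table 2.** Degree in $q$ for $K=C=2$, fixed $\lambda$ and $\Lambda_{1/2}\le1$.

| $\lambda$ | Bound (1) | Theorem 4.3 | Lower bound, Theorem 5.1(c) |
|---|---|---|---|
| 0.05 | 10 | **4** | 2 |
| 0.01 | 50 | **6** | 4 |
| 0.001 | 500 | **9** | 7 |

The constants in (4) are large, so Theorem 4.2 is the more useful bound for small $q$.

## 7. Conclusion and Future Work

The exponent $1/\lambda$ in the complexity of the sparsity problem arises only when many features are nearly constant on a common large set of examples. The parameter $\Lambda_\rho$ measures this effect. Branches adapts to it without computing it, and does so optimally up to constants in the exponents.

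Two gaps remain. The exponent in (6) is known only within an additive 3. Moreover, threshold encodings of numerical features are highly correlated and have a large $\Lambda_\rho$, so they call for a parameter suited to nested splits.

## Appendix A. Proofs of the Upper Bounds

Since $\mathcal E(l)=\min_y\mathbb P[l(X)=1,\,Y\ne y]$, the error has three properties.

- **(E1)** Adding clauses to a branch cannot increase its error.
- **(E2)** $\mathcal E(l)\le(1-1/K)\,p(l)$.
- **(E3)** Among the branches on a given set of features, at most $k$ have error above $\lambda$.

For (E3), note that these branches are disjoint. Predicting the majority class of $\Omega$ in each shows that their errors sum to at most $\mathcal E(\Omega)\le(k+1)\lambda$.

**Proof of Proposition 4.1.** Let $G=p-V$. The updates (2) and (3) preserve $G\ge0$. Every $l_j$ is UNSOLVED, so $V(l_j)>\mathcal H(l_j)$, that is, $G(l_j)<\mathcal E(l_j)$.

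By (2), $G(l_h)=\lambda$. For $j<h$, the selected split $i$ attains the maximum in (3), so
$$G(l_j)=\lambda+\sum_{l'\in\mathrm{Ch}(l_j,i)}G(l')\ge\lambda+G(l_{j+1}).$$
Hence $(h-j+1)\lambda\le G(l_j)<\mathcal E(l_j)$. Finally, $G(\Omega)=1-V(\Omega)\le1-\mathcal H_\lambda(T^*)$. ∎

**Proof of Theorem 4.2.** By Proposition 4.1, an expanded branch has $h\le\kappa'$ clauses and error above $\lambda$. By (E3), each of the $\binom qh$ sets of $h$ features supports at most $\min\{C^h,k\}$ such branches. Each is expanded once, at a cost of at most $(q-h)C$ evaluations. ∎

For a branch $F$ with $p(F)>0$, define its *container* $U(F)$ as the set of clauses satisfied by more than a fraction $\theta$ of the examples in $F$.

**Lemma A.1.** $|U(F)|\le a/p(F)$.

*Proof.* Let $P$ attain $\Lambda_\rho$, and let $v\in\{0,1\}^n$ indicate the examples in $F$. For each clause in $U(F)$, the corresponding entry of $(B-P)^\top v$ is at least $(\theta-\rho)\,np(F)$. Therefore
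$$|U(F)|\,(\theta-\rho)^2n^2p(F)^2\le\|(B-P)^\top v\|_2^2\le n\Lambda_\rho\cdot np(F).\qquad∎$$

**Lemma A.2.** *Let $p_0,\dots,p_t>0$ satisfy $p_{u+1}\le\theta p_u$, and let $U_0,\dots,U_t$ be sets with $|U_u|\le a/p_u$. Call a tuple $(A_0,\dots,A_t)$ admissible if*
$$A_u\subseteq U_u,\qquad|A_u|\le p_u/\lambda,\qquad\sum_u|A_u|\le k.$$
*There are at most $\max\{1,a\lambda\}^k\exp\big(5\tau/(1-\theta)\big)$ admissible tuples.*

*Proof.* Let $z=1/\max\{1,a\lambda\}$, so that $z\le1$ and $za=\lambda\tau^2$. Put
$$x_u=\frac{p_u}{\lambda\tau},\qquad z_u=z\min\{1,x_u^2\},$$
and give each tuple of subsets the weight $\prod_uz_u^{|A_u|}$. We bound the total weight from above and the weight of an admissible tuple from below.

We have $z_u|U_u|\le\tau\min\{x_u,1/x_u\}$. Since $x_{u+1}\le\theta x_u$, the values $x_u<1$ sum to at most $1/(1-\theta)$, and so do the reciprocals of the values $x_u\ge1$. The total weight is thus
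$$\prod_u(1+z_u)^{|U_u|}\le\exp\Big(\frac{2\tau}{1-\theta}\Big).$$

An admissible tuple has $|A_u|\le\tau x_u$, so its weight is at least
$$z^k\exp\Big(-2\tau\sum_{u:\,x_u<1}x_u\ln\frac1{x_u}\Big).$$
On $(0,1)$ we have $x\ln(1/x)\le(2/e)\sqrt x$. Moreover,
$$\sum_{u:\,x_u<1}\sqrt{x_u}\le\frac1{1-\sqrt\theta}\le\frac2{1-\theta}.$$
As $8/e<3$, the weight is at least $z^k\exp(-3\tau/(1-\theta))$. Dividing the two bounds gives the claim. ∎

**Proof of Theorem 4.3.** We encode each expanded branch and count the encodings.

*Encoding.* Let $l=l_h$ be expanded along the path $l_0,\dots,l_h$, where $l_j=l_{j-1}\wedge c_j$. Start with $u=0$ and $F_0=\Omega$, and read $c_1,\dots,c_h$ in order.

- If $c_j\in U(F_u)$, put $c_j$ in the set $A_u$.
- Otherwise, set $F_{u+1}=F_u\wedge c_j$ and increase $u$ by one.

This yields a *fingerprint* $(F_0,\dots,F_t)$ and sets $A_0,\dots,A_t$, which together determine $l$. Each $F_u$ consists of clauses of $l$. By (E1) and Proposition 4.1, $\mathcal E(F_u)\ge\mathcal E(l)>\lambda$. In particular $p_u:=p(F_u)>0$, so the containers are defined. By construction, $p_{u+1}\le\theta p_u$.

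*Counting fingerprints.* By (E2), $\lambda<(1-1/K)\theta^t$, so $t\le d$. A fingerprint is determined by the ordered list of its $t$ features and by $F_t$. Given the list, (E3) leaves at most $k$ choices for $F_t$. There are thus at most $k\sum_{t\le d}q^t\le2kq^d$ fingerprints.

*Counting the sets.* Fix a fingerprint. Suppose that $F_u$ was created on reading $c_j$, with $j=0$ if $u=0$. All the clauses of $F_u$ belong to $l_j$, and all those of $A_u$ come after $c_j$. Proposition 4.1 gives
$$|A_u|\le h-j<\mathcal E(l_j)/\lambda\le p_u/\lambda,$$
and also $\sum_u|A_u|\le h\le k$. By Lemma A.1, Lemma A.2 applies with $U_u=U(F_u)$, and $(A_0,\dots,A_t)$ is admissible.

Multiplying the two counts by the cost of an expansion, which is at most $qC$, proves (4).

For (5), take $\theta=(1+\rho)/2$, $b=2/(1-\rho)$ and $x=\sqrt{\Lambda_\rho\lambda}$. Then $a\lambda=b^2x^2$, so
$$\max\{1,a\lambda\}\le(1+x)^{2b},\qquad\lambda\tau=\min\{bx,1\}\le b\log_2(1+x).$$
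It remains to use $k<1/\lambda$ and $2k\le q^{\log_2(2/\lambda)}$. ∎

**Proof of Proposition 4.4.** Let $l$ have $j$ clauses. Each example lies in $l$ independently, with probability at most $\rho^j\le\lambda$. Hence $\mathbb E[e^{np(l)}]\le e^{2n\lambda}$. By Markov's inequality, the event $np(l)\ge2n\lambda+2j\ln(qC)$ has probability at most $(qC)^{-2j}$.

There are at most $(qC)^j$ such branches. With the stated probability, all of them therefore have $p(l)<(2j+2)\lambda$. For a selection path with $h\ge j$, Proposition 4.1 then gives $h-j+1<2j+2$, that is, $h\le3j$. By (E3), $\Gamma\le qC\cdot k\sum_{h\le3j}q^h\le2kCq^{3j+1}$. ∎

## Appendix B. Proofs of the Lower Bounds

Here the features take values in $\{0,1\}$, and a DT may predict any class at each leaf. Its *cost* under a distribution $\mu$ and a penalty $\lambda$ is $\lambda\mathcal S(T)+\mu[T(X)\ne Y]$. Optimal DTs are those of least cost. Let $g_T:\{0,1\}^q\to\{0,1\}$ indicate where $T$ predicts class 1.

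For a set $I$ of features, the *chain* $T_I$ tests them in turn. It predicts class 2 on seeing a 1, and class 1 if all are 0. It has $|I|$ splits, and the functions $g_{T_I}(x)=\prod_{i\in I}(1-x_i)$ are linearly independent.

Let $\xi_i=(-1)^{X^{(i)}}$ and $\Sigma=\mathbb E[\xi\xi^\top]$. If every entry of $P$ is $1/2$, the columns of $B-P$ are $\pm\xi_i/2$. Hence
$$\Lambda_{1/2}\le\|\Sigma\|/2.\tag{7}$$

**Lemma B.1 (Ties).** *Let $\mu_0$ be a distribution on $\{0,1\}^q\times\{1,\dots,K\}$ with rational probabilities. Let $0<\lambda<\lambda_0$ be rational, and let $\alpha=\lambda/\lambda_0$. Suppose that $T_1,\dots,T_N$ are optimal for $(\mu_0,\lambda_0)$ and that the $g_{T_i}$ are affinely independent. Then there is a dataset with empirical distribution*
$$\mu=\alpha\mu_0+(1-\alpha)\,\mathrm{Unif}$$
*on which every exact algorithm with penalty $\lambda$ makes at least $N-1$ evaluations.*

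*Proof.* The cost of a DT for $(\mu,\lambda)$ is $\alpha$ times its cost for $(\mu_0,\lambda_0)$, plus $(1-\alpha)(1-1/K)$. So the $T_i$ remain optimal.

View branches as functions on $\{0,1\}^q$. For each of the finitely many sets $L$ of branches, fix an integer basis of the orthogonal complement $L^\perp$. Let $M$ bound the absolute values of all entries of these bases. Since $\mu$ is rational and has full support, some dataset $\mathcal D$ with distribution $\mu$ contains every pair $(x,y)$ at least $KM$ times.

Suppose that on $\mathcal D$ an exact algorithm evaluates the set $L$ and returns $T$. Let $\nu$ be a basis vector of $L^\perp$. Form $\mathcal D_\pm$ by relabelling examples so that, at each $x$, the count of class 1 changes by $\pm(K-1)\nu(x)$ and that of every other class by $\mp\nu(x)$. The feature vectors and all the answers are unchanged. Thus $T$ is also returned, and is optimal, on both $\mathcal D_+$ and $\mathcal D_-$.

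The trees $T$ and $T_i$ have equal costs on $\mathcal D$. On $\mathcal D_\pm$, the cost of $T$ minus that of $T_i$ is
$$\pm\frac Kn\langle\nu,\;g_{T_i}-g_T\rangle.$$
This is nonpositive for both signs, so it vanishes. Every $g_{T_i}-g_T$ therefore lies in the span of $L$, and affine independence gives $|L|\ge N-1$. ∎

**Proof of Theorem 5.1.** We apply Lemma B.1 three times.

**(a)** Let $s=\min\{k,\lfloor q/2\rfloor\}$, so that $N=\binom qs$. Let $\mu_0$ be uniform on $R=1+\binom q{s-1}$ examples: the zero vector with class 1, and each vector having exactly $s-1$ zeros with class 2. Take $\lambda_0=1/((k+\frac12)R)$.

If the leaf containing the zero vector has fewer than $s$ clauses, it also contains an example of class 2. The cost is then at least $1/R>s\lambda_0$. Otherwise the splits alone cost at least $s\lambda_0$. The $N$ chains with $|I|=s$ make no error, so they are optimal.

Under $\mu$, the ratio $\mathcal E(\Omega)/\lambda$ tends to $k+\frac12$ as $\alpha\to1$. A rational $\alpha$ close enough to 1 gives the prescribed $k$.

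In (b) and (c) we use $s$ groups of $r$ features. The remaining features are uniform and independent of everything else. They do not lower the optimal cost, because fixing them to their best values turns any DT into one that ignores them and costs no more.

**(b)** Let $b=\lceil s/(K-1)\rceil$ and $\lambda_0=1/(s+b)$. Give the zero vector class 1 and mass $b\lambda_0$. Give the indicator vector $v_j$ of each group mass $\lambda_0$ and a class in $\{2,\dots,K\}$, using each class at most $b$ times.

Suppose that the leaf containing the zero vector tests features from $t$ groups. It has mass $(b+s-t)\lambda_0$, and no class has mass above $b\lambda_0$. The cost is therefore at least $t\lambda_0+(s-t)\lambda_0=s\lambda_0$.

Now let $I$ contain at most one feature per group. Relabel each side leaf of $T_I$ with the class of the vector $v_j$ it contains. This leaves $g_{T_I}$ unchanged and gives cost $s\lambda_0$. There are $(r+1)^s$ such sets $I$.

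Under $\mu_0$, the matrix $\Sigma$ consists of a positive semidefinite block of trace $rs$ and an identity block. So $\|\Sigma\|\le\alpha rs+1$ under $\mu$. If $K=2$, then $\alpha=2s\lambda$, and (7) gives the bound on $\Lambda_{1/2}$.

**(c)** Write $r=2^w$ and index the features by pairs $(j,u)\in\{1,\dots,s\}\times\mathbb F_2^w$. Draw $\beta\in\mathbb F_2^s$ and $\gamma\in\mathbb F_2^w$ uniformly and independently, and set
$$X^{(j,u)}=\beta_j+\langle u,\gamma\rangle.$$
The class is 1 if $\sum_j\beta_j=0$, and 2 otherwise. The features are distinct nonzero linear forms in $(\beta,\gamma)$. Hence $\Sigma$ is the identity under both $\mu_0$ and $\mu$, and $\Lambda_{1/2}\le1/2$ by (7).

Take $\lambda_0=2^{-s-1}$. If a leaf tests no feature of group $j$, flipping $\beta_j$ preserves the leaf and changes the class, so half of its mass is misclassified. If a leaf tests every group, then on this leaf $\gamma$ determines $\beta$, so its mass is at most $2^{-s}$. A DT with $t$ leaves therefore costs at least
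$$(t-1)\lambda_0+\tfrac12(1-t2^{-s})=\tfrac12-\lambda_0.$$

If $u_1+\dots+u_s=0$, the parity of the features $(1,u_1),\dots,(s,u_s)$ determines the class. The complete DT on these features has cost $(2^s-1)\lambda_0=\frac12-\lambda_0$, so it is optimal. There are $r^{s-1}$ such DTs. Their functions $2g_T-1$ are distinct characters of $\{0,1\}^q$, so the $g_T$ are affinely independent. ∎

**Proof of Corollary 5.2.** The upper bound is (5). For the lower bound, it suffices to obtain each factor separately, since the larger of two numbers is at least their geometric mean.

*First factor.* Apply Theorem 5.1(c) with $s=\lceil\log_2(1/\lambda)\rceil-2$ and with $r$ the largest power of two such that $rs\le q$. Then $s-1\ge\frac25\log_2(1/\lambda)$. Since $q\ge32$, we also have $r>q/(2\log_2q)\ge q^{1/3}$. Hence $N=q^{\Omega(\log(1/\lambda))}$.

*Second factor.* Apply Theorem 5.1(b) as follows.

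- If $\Lambda\lambda\ge1/2$, take $s=\lceil1/(2\lambda)\rceil-1\ge1/(4\lambda)$ and $r=\lfloor2\Lambda\lambda\rfloor$. Then $r+1\ge\max\{2,2\Lambda\lambda\}\ge1+\sqrt{\Lambda\lambda}$.
- If $\Lambda\lambda<1/2$, take $r=1$ and $s=\lfloor\sqrt{\Lambda/(2\lambda)}\rfloor$. Then $s\ge\frac12\sqrt{\Lambda/\lambda}\ge\frac1{2\lambda}\ln(1+\sqrt{\Lambda\lambda})$.

In both cases $2s\lambda<1$, $rs\le q$ and $rs^2\lambda\le\Lambda/2$. So $\Lambda_{1/2}\le\Lambda$ and $N=(1+\sqrt{\Lambda\lambda})^{\Omega(1/\lambda)}$. ∎

**Proof of Proposition 5.3.** Take a CNF formula of bounded width with $N$ variables and $M$ disjunctions. Divide the variables into $s$ blocks of size at most $\lceil N/s\rceil$. For each block, create a group with one feature per assignment of that block. Given integers $W\ge1$ and $W_0>sW$, the dataset contains:

- $W_0$ copies of the zero vector, with class 1;
- $W$ copies of the indicator vector of each group, with class 2;
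- for each disjunction, one example of class 2, equal to 1 exactly on the block assignments that satisfy it.

Define the score of $T$ as $W\mathcal S(T)$ plus its number of errors. We claim that a score of at most $sW$ is attainable if and only if the formula is satisfiable.

A satisfying assignment gives a chain of score $sW$. Conversely, if the score is at most $sW$, the leaf containing the zero vector predicts class 1. Suppose that this leaf tests a set $I$ of features meeting $t$ groups. The score is at least $(|I|+s-t)W$ plus the number of disjunctions satisfied by no member of $I$. So $|I|=t$, and $I$ is a consistent partial assignment satisfying the formula.

**(a)** Since $2s\lambda<1$, we can choose $n=O(M)$ such that $W=\lambda n$ is an integer and $W_0=n-sW-M>sW$. The score is then $n$ times the cost. Here $q=O(2^{N/s})$ and $s\ge2$, and we may assume $\delta\le1$. The supposed algorithm would decide satisfiability in time $2^{(1-\delta/s)N}N^{O(1)}$ for every width, contradicting SETH.

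**(b)** By the Sparsification Lemma (Impagliazzo et al., 2001), ETH excludes time $2^{o(N)}$ for 3-CNF formulas with $M=O(N)$. Take $s=N$, $W=1$ and $W_0=N+1$. This gives $q=2N$ features and $n_0=O(N)$ examples.

Let $2^w$ be the least power of two that is at least $qn_0$, and choose distinct nonzero $u_1,\dots,u_q\in\mathbb F_2^w$. For each $\gamma\in\mathbb F_2^w$, add the vector $(\langle u_i,\gamma\rangle)_{i\le q}$ once with each class. This adds exactly $2^w$ to the score of every DT. Now $n=n_0+2^{w+1}=O(N^2)$ and
$$\|\Sigma\|\le(qn_0+2^{w+1})/n\le2,$$
so $\Lambda_{1/2}\le1$ by (7). With $\lambda=1/n$, the score is again $n$ times the cost. The supposed algorithm would decide satisfiability in time $2^{o(N)}$, contradicting ETH. ∎
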